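# THE RADIUS OF SOLVABILITY OF LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The radius of solvability of the linear complementarity problem $Mx+q\ge0$, $x\ge0$, $x^T(Mx+q)=0$ is the distance, in the largest-entry norm, from $(M,q)$ to the problems that have no solution. For positive semidefinite $M$, not necessarily symmetric, we show that lowering all entries by the same amount is the most damaging perturbation up to the factor $3+2\sqrt2$. This constant is best possible, and it is also the exact threshold of approximability. For rational positive semidefinite problems the radius can be approximated in polynomial time within any larger factor, while approximation within any smaller factor is NP-hard. For the class $P_*(\kappa)$ of sufficient matrices the best constant in the inequality is $(3+2\sqrt2)(1+4\kappa)$. For copositive plus $M$ we give a sharp lower bound on the radius in terms of the distance to infeasibility, the size of the data and a modulus of the plus property. For $P_0$-matrices we prove an exact formula of Eckart–Young type: in every operator norm, the distance to the complement of the class $Q$ is the reciprocal of the norm of the solution map.

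## 1. Introduction

We ask how far the data of a linear complementarity problem can be moved before all its solutions disappear. The problem LCP$(M,q)$, defined by a real $n\times n$ matrix $M$ and a vector $q$ in $R^n$, is to find $x$ with

$$Mx+q\ge0,\quad x\ge0,\quad x^T(Mx+q)=0. \tag{1}$$

We write $S(M,q)$ for the set defined by the two inequalities and $\bar S(M,q)$ for the solution set. Building on Robinson [24] and Doverspike [10], Mangasarian [17, Theorem 2] showed that for copositive plus $M$ the following are equivalent: the solution set is nonempty and bounded, all nearby problems are feasible, and all nearby problems are solvable. One linear program decides whether these properties hold.

That theorem does not say how near the perturbed problems must be. Let $\|A\|_{\max}$ be the largest absolute value of an entry of $A$, and define the *radius of feasibility* and the *radius of solvability* by

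$$\rho(M,q)=\inf\{\|(\tilde M,\tilde q)-(M,q)\|_{\max}\mid S(\tilde M,\tilde q)=\emptyset\}, \tag{2}$$

$$\sigma(M,q)=\inf\{\|(\tilde M,\tilde q)-(M,q)\|_{\max}\mid \bar S(\tilde M,\tilde q)=\emptyset\}. \tag{3}$$

The first is a distance to infeasibility in the sense of Renegar [23] and can be computed by linear programming. The second is harder, because $\tilde M$ is arbitrary and feasibility of the perturbed problem no longer implies its solvability.

Exact radius formulas are known for linear equations (the Eckart–Young theorem), for conic linear systems [23] and for local regularity properties of set-valued maps [9,8]. The distance to unsolvability of a linear program within the class of linear programs is studied in [5]. For complementarity problems there are conditions under which $\sigma$ is positive [24,10,17,12], bounds on solutions [18,19], and tests for an interval matrix to lie in various matrix classes [15]. We know of no earlier estimate that determines $\sigma$ up to a constant factor, even for positive definite $M$.

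We compare $\sigma$ with the effect of a single perturbation. Let $e$ be the vector of ones and put

$$\tau(M,q)=\sup\left\{\frac{\delta}{1+e^Tx}\ \middle|\ \delta>0,\ x\in\bar S(M,q-\delta e)\right\}. \tag{4}$$

Equivalently, $\tau$ is the supremum of the $\varepsilon>0$ for which LCP$(M-\varepsilon ee^T,q-\varepsilon e)$ is solvable. Our principal result is that for positive semidefinite $M$ of any order, and for any $q$,

$$\frac{\tau(M,q)}{3+2\sqrt2}\le\sigma(M,q)\le\tau(M,q), \tag{5}$$

and that no polynomial time algorithm achieves a better constant factor unless P = NP.

The corresponding question for linear equations is the distance to singularity in the same norm. That distance is NP-hard to compute [21] and can be approximated within Grothendieck's constant [2]. The matching lower bound is obtained from unique games [22]. For (1) the threshold is an explicit number, and ordinary label cover suffices to establish it.

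Theorem 2 proves (5), extends it to sufficient matrices, and gives an explicit radius for Mangasarian's theorem over the whole copositive plus class. Theorem 3 is the exact formula for the distance from a $P_0$-matrix to the complement of $Q$. Theorem 4 establishes the threshold. Corollaries 1 and 2 specialize (5) to $q=0$ and extend it to nonlinear monotone problems over cones. Corollaries 3 and 4 show that constant factor approximation becomes NP-hard if we pass to copositive plus matrices or to the spectral norm. Example 1 shows that both lower bounds of Theorem 2 are attained.

Our notation is as follows. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ have their usual meaning, $x_+$ is the positive part of $x$, and the supremum of the empty set is $0$. Definite and semidefinite matrices need not be symmetric. A matrix is copositive if $x^TMx\ge0$ for $x\ge0$, and strictly copositive if the inequality is strict for $0\ne x\ge0$. It is copositive plus if it is copositive and $x\ge0$, $x^TMx=0$ imply $(M+M^T)x=0$. The classes $P$ and $P_0$ consist of the matrices with positive and with nonnegative principal minors. We write $M\in Q$ if (1) is solvable for every $q$, and $M\in R_0$ if $\bar S(M,0)=\{0\}$. For $\kappa\ge0$ the class $P_*(\kappa)$ of [16] is defined by

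$$\sum_i\varphi\big(z_i(Mz)_i\big)\ge0\ \text{ for all }z,\qquad\text{where }\varphi(r)=\max\{r,(1+4\kappa)r\}. \tag{6}$$

Thus $P_*(0)$ is the class of positive semidefinite matrices. The union of these classes is the class of sufficient matrices [28]. Complexity statements refer to rational data. To approximate $\sigma$ within a factor $c$ means to return a number between $\sigma$ and $c\sigma$. Standard facts about (1) that we use without proof are in [6].

## 2. Principal Results

We first record the result from complexity theory on which Theorem 4 depends. A *label cover instance* with finite label sets $L,L'$ consists of a bipartite graph with vertex classes $V,W$ and a map $\pi_{vw}:L\to L'$ for each edge $vw$. All vertices of $V$ have the same positive degree. A labeling assigns $\ell_v\in L$ to each $v\in V$ and $\ell_w\in L'$ to each $w\in W$. It satisfies the edge $vw$ if $\pi_{vw}(\ell_v)=\ell_w$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

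**Theorem 1** [3,25] For each $\gamma\in(0,1)$ there are finite sets $L,L'$ for which it is NP-hard to distinguish label cover instances of value $1$ from those of value at most $\gamma$.

Our lower bounds on $\sigma$ come from the next lemma, which converts a bound on solutions into an existence statement.

**Lemma 1** Let $\hat x\ge0$, $s=1+e^T\hat x$, $0<\alpha\le\beta$ and $K\ge1$. Suppose that

$$e^Tx\le K\,\frac{\beta+t}{\alpha-t}\,e^T\hat x \tag{7}$$

whenever $0\le t<\alpha$, $\lambda\ge0$, $\|g\|_\infty\le ts$ and $x\in\bar S(M,q+g+\lambda e)$. Let $G$ be a continuous map from the nonnegative orthant to $R^n$ such that

$$\|G(x)\|_\infty\le\varepsilon(1+e^Tx),\qquad\text{where }\varepsilon<\frac{(\sqrt{\alpha+\beta}-\sqrt\beta)^2}{K}.$$

Then some $x$ satisfies $x\in\bar S(M,q+G(x))$. In particular $\sigma(M,q)\ge(\sqrt{\alpha+\beta}-\sqrt\beta)^2/K$.

*Proof* Take $t=\sqrt{\beta(\alpha+\beta)}-\beta$. Then $0<t<\alpha$ and

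$$\frac{t(\alpha-t)}{\beta+t}=(\sqrt{\alpha+\beta}-\sqrt\beta)^2 .$$

Hence $r_0=Ks(\beta+t)/(\alpha-t)$ satisfies $r_0>1$ and $\varepsilon r_0<ts$. Choose $r>r_0$ with $\varepsilon r\le ts$.

The set $X=\{x\ge0\mid 1+e^Tx\le r\}$ is compact and convex. By the Hartman–Stampacchia theorem [14] there is an $x\in X$ such that $c=Mx+q+G(x)$ satisfies $c^Ty\ge c^Tx$ for all $y\in X$. Put $\lambda=-c^Tx/(r-1)$. The choice $y=0$ shows that $\lambda\ge0$, and the choices with $e^Ty=r-1$ show that $c+\lambda e\ge0$. Therefore

$$0\le(c+\lambda e)^Tx=\lambda(1+e^Tx-r)\le0 .$$

Thus $x\in\bar S(M,q+G(x)+\lambda e)$, and $\|G(x)\|_\infty\le\varepsilon r\le ts$. By (7) we have $1+e^Tx\le r_0<r$, so $\lambda=0$. The last assertion follows on taking $G(x)=(\tilde M-M)x+\tilde q-q$. □

For a copositive plus matrix let $\theta(M)$ be the least $\theta\ge0$ such that

$$\|(M+M^T)x\|_\infty^2\le4\theta\,x^TMx\quad\text{for all }x\ge0. \tag{8}$$

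This number is finite. Indeed, both sides of (8) depend only on the orthogonal projection of $x$ on the range of $M+M^T$. The projection of the orthant is a closed polyhedral cone. By the plus property the quadratic form is positive at its nonzero points, so compactness gives (8). If $M$ is positive semidefinite, the Cauchy–Schwarz inequality gives $\theta(M)\le\max_iM_{ii}$.

We can now compare the three quantities (2), (3) and (4).

**Theorem 2** For every $M$ and $q$,

$$\sigma(M,q)\le\tau(M,q)\le\rho(M,q)\le\|(M,q)\|_{\max}. \tag{9}$$

(i) If $M\in P_*(\kappa)$, then

$$\sigma(M,q)\ge\frac{\tau(M,q)}{(3+2\sqrt2)(1+4\kappa)} .$$

(ii) If $M$ is copositive plus, $\rho=\rho(M,q)>0$ and $\beta=\max\{\theta(M),\|(M,q)\|_{\max}\}$, then

$$\sigma(M,q)\ge\big(\sqrt{\beta+\rho}-\sqrt\beta\big)^2\ge\frac{\rho^2}{(3+2\sqrt2)\beta}.$$

For positive semidefinite $M$ the number $\beta$ equals $\|(M,q)\|_{\max}$.

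*Proof* (9): If $\varepsilon>0$ and $x$ solves LCP$(M-\varepsilon ee^T,q-\varepsilon e)$, then $x\in\bar S(M,q-\delta e)$ with $\delta=\varepsilon(1+e^Tx)$. So this problem has no solution when $\varepsilon>\tau$, and $\sigma\le\tau$. The same argument for feasible points proves "$\le$" in

$$\rho(M,q)=\sup\left\{\frac{\delta}{1+e^Tx}\ \middle|\ \delta>0,\ x\in S(M,q-\delta e)\right\}. \tag{10}$$

The reverse inequality holds because a point of $S(M,q-\delta e)$ stays feasible under every perturbation of $(M,q)$ of size at most $\delta/(1+e^Tx)$. The last two inequalities of (9) follow from (10).

(i): Let $\delta>0$ and $\hat x\in\bar S(M,q-\delta e)$. We verify (7) with $\alpha=\beta=\delta/s$ and $K=1+4\kappa$. Let $t,\lambda,g,x$ be as in Lemma 1, and put

$$\hat y=M\hat x+q-\delta e,\qquad y=Mx+q+g+\lambda e,\qquad h=(\delta+\lambda)e+g.$$

The components of $h$ lie between the positive numbers $h_-=\delta+\lambda-ts$ and $h_+=\delta+\lambda+ts$. For $z=\hat x-x$ we have $Mz=\hat y-y+h$. Complementarity gives

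$$z_i(\hat y_i-y_i)=-\hat x_iy_i-x_i\hat y_i\le0,$$

so $z_i(Mz)_i\le z_ih_i$. Since $\varphi$ is increasing, (6) yields $\sum_i\varphi(z_ih_i)\ge0$. It follows that

$$h_-\,e^T(x-\hat x)_+\le Kh_+\,e^T(\hat x-x)_+ .$$

Divide by $h_-$ and add $e^T\min(x,\hat x)$ to both sides. As $Kh_+/h_-\ge1$, we obtain

$$e^Tx\le K\frac{h_+}{h_-}\,e^T\hat x\le K\frac{\alpha+t}{\alpha-t}\,e^T\hat x .$$

Lemma 1 now gives $\sigma\ge(\sqrt2-1)^2\delta/(Ks)$. Take the supremum over $(\delta,\hat x)$ and note that $(\sqrt2-1)^2=1/(3+2\sqrt2)$.

(ii): Let $\delta>0$ and $\hat x\in S(M,q-\delta e)$. We verify (7) with $\alpha=\delta/s\le\beta$ and $K=1$. For $x\ge0$, inequality (8) gives

$$\hat x^T(M+M^T)x-x^TMx\le2e^T\hat x\sqrt{\beta\,x^TMx}-x^TMx\le\beta(e^T\hat x)^2 .$$

Also $q^T\hat x\le\beta e^T\hat x$ and $M\hat x+q\ge\alpha se$. Hence

$$\begin{aligned}(\hat x-x)^T(Mx+q)&=\hat x^T(M+M^T)x-x^TMx+q^T\hat x-x^T(M\hat x+q)\\&\le\beta s\,e^T\hat x-\alpha s\,e^Tx .\end{aligned}$$

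For $t,\lambda,g,x$ as in Lemma 1 we have $(\hat x-x)^T(Mx+q+g+\lambda e)\ge0$. Therefore

$$(\alpha s-ts+\lambda)\,e^Tx\le(\beta s+ts+\lambda)\,e^T\hat x ,$$

which implies (7). Apply Lemma 1 and let $\alpha$ tend to $\rho$, as (10) permits. The second inequality of (ii) holds because $\rho\le\beta$. □

Bounding solutions by comparison with a strictly feasible point goes back to Mangasarian and McLinden [18], and the use of (8) resembles the condition of Brezis and Haraux [4]. In part (i) the comparison point solves a shifted problem, which removes all dependence on the size of the data. The number $3+2\sqrt2$ also occurs, multiplied by $n$, in Rump's estimate of the componentwise distance to singularity [26].

Solvability is unchanged when $q$ is multiplied by a positive number. Hence $\sigma(M,0)$ is the distance from $M$ to the complement of $Q$ in the norm $\|\cdot\|_{\max}$, which is the operator norm from $\|\cdot\|_1$ to $\|\cdot\|_\infty$. The next theorem determines this distance exactly. It is a quantitative form of the theorem of Aganagic and Cottle [1] that a $P_0$-matrix is in $Q$ if and only if it is in $R_0$.

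**Theorem 3** Let $M\in P_0$. Choose any norm for $x$ and any norm for $q$, and measure matrices in the resulting operator norm. Put

$$c(M)=\sup\{\|x\|\mid x\in\bar S(M,q),\ \|q\|\le1\}.$$

Then, with $1/\infty=0$,

$$\inf\{\|E\|\mid M+E\notin Q\}=\inf\{\|E\|\mid M+E\notin R_0\}=\frac1{c(M)} . \tag{11}$$

*Proof* The second equality holds for all $M$ and is an instance of the radius of nonsingularity in [9]. A vector $x\ne0$ solves LCP$(M+E,0)$ exactly when it solves LCP$(M,Ex)$. The least norm of a matrix $E$ with $Ex=q$ is $\|q\|/\|x\|$. So the middle term is the infimum of $\|q\|/\|x\|$ over $0\ne x\in\bar S(M,q)$, which is $1/c(M)$ by homogeneity.

Both distances in (11) are continuous in $M$, and $M+tI\in P$ for $t>0$. It therefore suffices to prove the first equality for $M\in P$. Then (1) has a unique solution $x(q)$, which is continuous and positively homogeneous in $q$, and $c=c(M)$ is finite and positive.

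Let $\|E\|<1/c$. For every $q$, the map $x\mapsto x(q+Ex)$ sends the ball of radius $c\|q\|/(1-c\|E\|)$ about the origin into itself. By Brouwer's theorem it has a fixed point, and this point solves LCP$(M+E,q)$. Hence $M+E\in Q$.

Conversely, choose $\bar q$ with $\|\bar q\|=1$ and $\|x(\bar q)\|=c$. Choose $v$ of dual norm one with $v^Tx(\bar q)=c$. The matrix $E=\bar qv^T/c$ has norm $1/c$. A solution $x$ of LCP$(M+E,\bar q)$ would satisfy

$$x=x(t\bar q),\qquad t=1+v^Tx/c .$$

If $t\ge0$, then $x=t\,x(\bar q)$ and $t=1+t$. If $t<0$, then $\|x\|\le c|t|$ and $t\ge1+t$. Both are impossible, so $M+E\notin Q$. □

We now show that no efficient method improves on the constant in (5).

**Theorem 4** Consider $\sigma(M,q)$ for rational $q$ and rational positive semidefinite $M$.

(i) For each constant $c>3+2\sqrt2$ it can be approximated within the factor $c$ in polynomial time.

(ii) For each constant $c$ with $1\le c<3+2\sqrt2$ it is NP-hard to approximate within the factor $c$. This remains true when $M$ is positive definite and $q=0$.

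*Proof* (i): Fix a rational $\eta>0$. The pairs $(\delta,x)$ with $\delta\ge0$ and $x\in\bar S(M,q-\delta e)$ form a finite union of pointed polyhedra, one for each complementary index set. Their vertices and extreme directions have polynomial bit length. On each polyhedron the supremum of $\delta/(1+e^Tx)$ is attained at a vertex or approached along an extreme direction. So if $\tau>0$, some pair has ratio at least $\tau/(1+\eta)$ and satisfies $2^{-k}\le\delta\le2^k$, where $k$ is a fixed polynomial in the input length.

For this pair, and for $0<\delta'<\delta$, the problem LCP$(M,q-\delta'e)$ is feasible and hence solvable. Each of its solutions $x'$ satisfies

$$0\le(x-x')^TM(x-x')\le(\delta-\delta')\,e^T(x-x'),$$

so $e^Tx'\le e^Tx$.

Now solve LCP$(M,q-\delta'e)$, or find it infeasible, for every integer power $\delta'$ of $1+\eta$ between $2^{-k}/(1+\eta)$ and $2^k$. This takes polynomial time [16]. Let $\tau'$ be the largest ratio $\delta'/(1+e^Tx')$ found, or $0$ if there is none. If $\tau>0$, one of these values $\delta'$ lies in $[\delta/(1+\eta),\delta)$. Thus in all cases $\tau'\le\tau\le(1+\eta)^2\tau'$. By (5), the number $(1+\eta)^2\tau'$ approximates $\sigma$ within the factor $(1+\eta)^2(3+2\sqrt2)$.

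(ii): Fix rational numbers $\varepsilon$ and $\eta$ with $3-2\sqrt2<\varepsilon<1/5$ and $0<\eta<1/100$. Take an instance from Theorem 1 with $\gamma=\eta^3$. We construct a positive semidefinite matrix $M$ such that

$$\sigma(M,0)\le\frac{\varepsilon}{1-8\sqrt\eta}\quad\text{if the value is }1, \tag{12}$$

$$\sigma(M,0)\ge1-5\sqrt\eta\quad\text{if the value is at most }\gamma. \tag{13}$$

Adding $\eta I$ makes $M$ positive definite and changes $\sigma$ by at most $\eta$. Taking $\varepsilon$ near $3-2\sqrt2$ and $\eta$ small then proves (ii).

The construction embeds the $2\times2$ matrix of Example 1 in such a way that a perturbation can act differently on its two variables only when a good labeling exists. Imposing the label constraints through a subspace is a device from [13], and the random subsets below form the biased long code of [7].

*Step 1: fractional labelings.* For $m=(m_v)_{v\in V}$ with $m_v\in R^L$, and for $T\subset L$, write $m_v(T)=\sum_{\ell\in T}m_v(\ell)$. Let $\mathcal L$ be the subspace of those $m$ for which all the totals $m_v(L)$ have a common value $a$, and

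$$m_v\big(\pi_{vw}^{-1}(j)\big)=m_{v'}\big(\pi_{v'w}^{-1}(j)\big)\quad\text{for all edges }vw,\ v'w\text{ and all }j\in L'. \tag{14}$$

If the value is $1$, then $\mathcal L$ contains a point $m^*$ whose blocks are the unit vectors at the labels $\ell_v$ of a labeling that satisfies all edges. If the value is at most $\gamma$, then

$$\frac1{|V|}\sum_v\|m_v\|_2^2\le\gamma a^2\quad\text{for all }m\in\mathcal L\text{ with }m\ge0. \tag{15}$$

To see this we may assume $a=1$. Give each $v$ a label that maximizes $m_v(\ell)$. Give each $w$ a random label, drawn from the distribution on $L'$ defined by the common values in (14). An edge $vw$ is then satisfied with probability at least $\max_\ell m_v(\ell)\ge\|m_v\|_2^2$. Averaging over the edges proves (15), since all vertices of $V$ have the same degree.

*Step 2: the cone.* The coordinates of our problem are the pairs $(v,T)$ with $T\subset L$, the pairs $(v,\ell)$ with $\ell\in L$, and one further coordinate $0$. Since $L$ is fixed, their number is linear in $|V|$. Put

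$$\omega(v,T)=|V|^{-1}\eta^{|T|}(1-\eta)^{|L|-|T|}.$$

This is the distribution of a uniformly chosen $v$ and a set $T$ containing each label independently with probability $\eta$. For $m\in\mathcal L$ and $b\in R$ define $x=\Phi(m,b)$ by

$$x_{(v,T)}=(1-\eta)\,\omega(v,T)\Big(b+\frac{m_v(T)}\eta\Big),\qquad x_{(v,\ell)}=\frac{\eta\,m_v(\ell)}{|V|},\qquad x_0=\eta b .$$

Then $e^Tx=a+b$, and $x\ge0$ exactly when $m\ge0$ and $b\ge0$. Let $\mathcal C$ be the cone of nonnegative vectors in the range of $\Phi$, and let $p=\Phi(0,1)$.

Let $d$ have entries $1/\eta$ at the coordinates $(v,\ell)$ and $0$ elsewhere. For arbitrary $x$ put

$$a(x)=d^Tx,\qquad b(x)=e^Tx-d^Tx .$$

On the range of $\Phi$ these functions recover $a$ and $b$.

If the value is $1$, let $z=\Phi(m^*,0)$ and let $J$ be its support. The set $J$ consists of the pairs $(v,T)$ with $\ell_v\in T$ and the pairs $(v,\ell_v)$, so $\sum_{i\in J}p_i\le\eta$. Each $x\in\mathcal C$ is the sum of $b(x)p$ and a nonnegative vector whose entries add up to $a(x)$. Hence

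$$\sum_{i\in J}x_i\le a(x)+\eta\,b(x)\quad\text{for }x\in\mathcal C. \tag{16}$$

Suppose instead that the value is at most $\gamma$, and let $x=\Phi(m,b)\in\mathcal C$. For fixed $v$ the random variable $m_v(T)/\eta$ has mean $a$ and variance at most $\|m_v\|_2^2/\eta$. By (15) and the Cauchy–Schwarz inequality,

$$\sum_{v,T}\omega(v,T)\,\Big|\frac{m_v(T)}\eta-a\Big|\le a\sqrt{\gamma/\eta}=\eta a .$$

The remaining coordinates contribute $2\eta a$ to $\|x-(a+b)p\|_1$. Thus in this case

$$\|x-(e^Tx)p\|_1\le3\eta\,e^Tx\quad\text{for }x\in\mathcal C. \tag{17}$$

*Step 3: the matrix.* Compute a rational matrix $C$ whose kernel is the range of $\Phi$. By Hoffman's bound, the distance from any $x\ge0$ to the cone $\{x\ge0\mid Cx=0\}$ is at most $H\|Cx\|_2$. Here $H$ can be taken to be $2$ raised to a fixed polynomial in the bit length of $C$ [27, Theorem 10.5]. After multiplying $C$ by an integer of polynomial bit length, we may therefore assume that every $x\ge0$ with $\|Cx\|_2\le1$ has a companion $\bar x\in\mathcal C$ with

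$$\|x-\bar x\|_1\le\eta^2,\qquad\text{and hence}\quad|a(x)-a(\bar x)|\le\eta . \tag{18}$$

Define

$$M=\varepsilon(2d-e)d^T+e(e-d)^T+C^TC .$$

For all $x$ and $y$,

$$y^TMx=\varepsilon\big(a(y)-b(y)\big)a(x)+\big(a(y)+b(y)\big)b(x)+(Cy)^TCx. \tag{19}$$

In particular, writing $a=a(x)$ and $b=b(x)$ from now on,

$$x^TMx=\varepsilon a^2+(1-\varepsilon)ab+b^2+\|Cx\|_2^2 . \tag{20}$$

Our choice of $\varepsilon$ gives $(1-\varepsilon)^2<4\varepsilon$. So $x^TMx\ge\|Cx\|_2^2$, and $M$ is positive semidefinite. By Theorem 3,

$$\sigma(M,0)=\inf\{\|q\|_\infty/e^Tx\mid q\in R^n,\ 0\ne x\in\bar S(M,q)\}. \tag{21}$$

*Step 4: proof of (13).* Let $x\in\bar S(M,q)$ with $e^Tx=1$. By (21) we must show that $\|q\|_\infty\ge1-5\sqrt\eta$, so we may assume $\|q\|_\infty\le1$. Then $\|Cx\|_2^2\le x^TMx=-q^Tx\le1$. By (17) and (18),

$$\|x-p\|_1\le2\eta^2+3\eta(1+\eta^2)\le4\eta .$$

We have $a(x-p)=a$, $b(x-p)=-a$ and $Cp=0$. Also $(p-x)^T(Mx+q)\ge0$, because $p\ge0$. Therefore (19) gives

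$$2\varepsilon a^2\le(x-p)^TMx\le(p-x)^Tq\le4\eta .$$

Since $\varepsilon>1/6$, it follows that $|a|\le4\sqrt\eta$. Substituting $b=1-a$ in (20), we conclude that

$$\|q\|_\infty\ge x^TMx\ge1-(1+\varepsilon)a+2\varepsilon a^2\ge1-5\sqrt\eta .$$

*Step 5: proof of (12).* Let $u$ have entries $1$ on $J$ and $-1$ elsewhere, and put $q=-\varepsilon u$. If LCP$(M,q)$ has no solution, then $\sigma(M,0)=0$. Otherwise let $x$ be a solution. By (21) it suffices to show that $e^Tx\ge1-8\sqrt\eta$, so we may assume $e^Tx\le1$. Then $\|Cx\|_2^2\le-q^Tx\le1$. From (16), (18) and $0\le b(\bar x)\le1+\eta^2$ we get

$$\sum_{i\in J}x_i\le a+3\eta,\qquad b\ge-2\eta .$$

The first inequality says that $u^Tx\le a-b+6\eta$.

Let $\lambda=1-\sqrt\eta$ and $y=\lambda z$. Since $M$ is positive semidefinite and $y\ge0$,

$$(y-x)^T(My+q)\ge(y-x)^T(Mx+q)\ge0 .$$

We evaluate the left side by (19), using $a(z)=1$, $b(z)=0$, $Cz=0$ and $u^Tz=1$. After division by $\varepsilon$ this gives

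$$0\le\lambda^2-\lambda(a-b)-\lambda+u^Tx\le(1-\lambda)(a-b-\lambda)+6\eta .$$

Hence $a-b\ge1-7\sqrt\eta$, and $e^Tx=(a-b)+2b\ge1-8\sqrt\eta$. □

For $q=0$ no search over $\delta$ is needed. A single complementarity problem gives the factor $3+2\sqrt2$ itself and bounds the solutions for all right-hand sides.

**Corollary 1** Let $M$ be positive semidefinite and let $\bar x\in\bar S(M,-e)$. Then

$$\frac1{(3+2\sqrt2)\,e^T\bar x}\le\sigma(M,0)\le\frac1{e^T\bar x},$$

and $\|x\|_1\le(3+2\sqrt2)\,\|\bar x\|_1\|q\|_\infty$ for every $q$ and every $x\in\bar S(M,q)$.

*Proof* If $x$ also solves LCP$(M,-e)$, then $(x-\bar x)^TM(x-\bar x)\le0$, so $(M+M^T)(x-\bar x)=0$. Therefore $e^Tx=x^TMx=\bar x^TM\bar x=e^T\bar x$. By homogeneity $\tau(M,0)=1/e^T\bar x$. Apply Theorems 2 and 3. □

Inequality (5) requires neither an affine map nor a polyhedral cone. The following version covers semidefinite complementarity problems, for example.

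**Corollary 2** Let $\mathcal K$ be a closed convex cone in $R^n$, let $e$ here denote an interior point of the dual cone $\mathcal K^*$, and let $F:\mathcal K\to R^n$ be continuous and monotone. Let CP$(F)$ be the problem

$$x\in\mathcal K,\quad F(x)\in\mathcal K^*,\quad x^TF(x)=0.$$

Define $\tau$ as in (4), using the solutions of CP$(F-\delta e)$. Let $\sigma$ be the infimum of the $\varepsilon>0$ for which CP$(F+G)$ is unsolvable for some continuous $G$ satisfying $\varepsilon(1+e^Tx)e\pm G(x)\in\mathcal K^*$ on $\mathcal K$. Then $\tau/(3+2\sqrt2)\le\sigma\le\tau$, infinite values being allowed.

*Proof* For the upper bound take $G(x)=-\varepsilon(1+e^Tx)e$ with $\varepsilon>\tau$.

For the lower bound let $\hat x$ solve CP$(F-\delta e)$, and put $s=1+e^T\hat x$. Let $x$ solve CP$(F+g+\lambda e)$, where $\lambda\ge0$, $0\le ts<\delta$ and $tse\pm g\in\mathcal K^*$. With $h$ and $h_\pm$ as in the proof of Theorem 2(i),

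$$0\le(\hat x-x)^T\big(F(\hat x)-F(x)\big)\le(\hat x-x)^Th\le h_+\,e^T\hat x-h_-\,e^Tx .$$

This gives (7) with $K=1$ and $\alpha=\beta=\delta/s$. The proof of Lemma 1 now applies to the compact convex set $\{x\in\mathcal K\mid1+e^Tx\le r\}$, with $c+\lambda e\in\mathcal K^*$ in place of $c+\lambda e\ge0$. □

For symmetric copositive matrices the distance to the complement of $Q$ follows from a theorem of Gowda [11]: such a matrix is in $Q$ if and only if it is strictly copositive.

**Corollary 3** Let $M$ be symmetric and copositive, and put

$$\mu_j=\min\{x^TMx\mid x\ge0,\ \|x\|_j=1\},\qquad j=1,2.$$

The distance from $M$ to the complement of $Q$ is $\mu_1$ in the largest-entry norm and $\mu_2$ in the spectral norm.

*Proof* A smaller perturbation leaves the matrix strictly copositive, and hence in $Q$. The matrices $M-\mu_1ee^T$ and $M-\mu_2I$ are symmetric and copositive but not strictly copositive, so they are not in $Q$. □

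It follows that both the norm and the semidefiniteness are essential in Theorem 4(i).

**Corollary 4** The following problems are NP-hard.

(i) Approximating the spectral norm distance from a symmetric positive semidefinite matrix to the complement of $Q$ within any fixed constant factor.

(ii) Approximating $\sigma(M,0)$ within the factor $2^n$ for a symmetric copositive plus matrix $M$ of order $n$.

*Proof* (i): Take an instance from Theorem 1 with $\gamma$ rational, and let $\mathcal L$ be the subspace of Step 1 above. Choose $C$ with kernel $\mathcal L$. As in Step 3, scale it so that each $x\ge0$ is within $(\gamma/2)\|Cx\|_2$, in the norm $\|\cdot\|_1$, of a nonnegative point of $\mathcal L$. Put $M=ee^T/|V|+C^TC$.

If the value is $1$, the point $m^*$ shows that $\mu_2\le1$. If the value is at most $\gamma$, then (15) gives, for all $x\ge0$,

$$\|x\|_2\le\sqrt{\gamma/|V|}\;e^Tx+\gamma\|Cx\|_2\le\sqrt{2\gamma\,x^TMx}.$$

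So $\mu_2\ge1/(2\gamma)$, and $\gamma$ can be taken arbitrarily small.

(ii): The standard reduction from 3-satisfiability produces a graph on $n=3k$ vertices, $k\ge2$, whose independence number $\nu$ is $k$ if the formula is satisfiable and less than $k$ otherwise. Let $A$ be its adjacency matrix. By the Motzkin–Straus theorem [20], the minimum of $x^T(I+A)x$ on the unit simplex is $1/\nu$. Put

$$M=I+A-(1/k-\eta)ee^T,\qquad\eta=2^{-n-1}k^{-2}.$$

Then $\mu_1=1/\nu-1/k+\eta>0$, so $M$ is strictly copositive and hence copositive plus. By Corollary 3, $\sigma(M,0)$ equals $\eta$ if the formula is satisfiable and exceeds $k^{-2}$ otherwise. □

Our first example shows that neither lower bound in Theorem 2 can be improved.

**Example 1**

$$M=\begin{pmatrix}\varepsilon&\alpha\\-\varepsilon&\beta\end{pmatrix},\qquad q=0,\qquad0<\varepsilon\le\alpha\le\beta .$$

Here $\rho=\alpha$ and $\|M\|_{\max}=\beta$. Replace the first column by zero and $q$ by $(-\varepsilon,\varepsilon)^T$. The first row then forces $x_2>0$ while the second row is positive, so there is no solution. Hence $\sigma\le\varepsilon$.

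If $\varepsilon=(\sqrt{\alpha+\beta}-\sqrt\beta)^2$, then $(\alpha-\varepsilon)^2=4\varepsilon\beta$ and $M$ is positive semidefinite. So the first bound of Theorem 2(ii) is attained for all $0<\rho\le\beta$.

If $\alpha=\beta=1$ and $\varepsilon=(3-2\sqrt2)/(1+4\kappa)$, then multiplying the second row by $1+4\kappa$ gives a positive semidefinite matrix. Hence $M$ satisfies (6). Since $(0,1)^T\in\bar S(M,-e)$, we have $\tau=1$. So the bound of Theorem 2(i) is attained for every $\kappa$.

The quadratic gap between the two radii occurs already for skew-symmetric matrices.

**Example 2**

$$M=\begin{pmatrix}0&\varepsilon&0\\-\varepsilon&0&0\\0&0&0\end{pmatrix},\qquad q=\begin{pmatrix}-\varepsilon\\1\\\varepsilon\end{pmatrix},\qquad0<\varepsilon\le1 .$$

The point $(0,2,0)^T$ in (10) gives $\rho\ge\varepsilon/3$. The first two rows force $x_1=1/\varepsilon$ at any solution. Changing $M_{31}$ to $-2\varepsilon^2$ therefore leaves no solution, and $\sigma\le2\varepsilon^2$.

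The last example shows that (5) fails for copositive plus matrices, whatever the constant, and that $\theta(M)$ cannot be omitted from Theorem 2(ii).

**Example 3**

$$M=\begin{pmatrix}1&1&-1\\1&1&1\\-1&1&1\end{pmatrix}+\varepsilon ee^T,\qquad q=0,\qquad\varepsilon>0 .$$

We have $x^TMx=(x_1-x_3)^2+x_2^2+2x_2(x_1+x_3)+\varepsilon(e^Tx)^2$. So $M$ is strictly copositive, and $\sigma=\varepsilon$ by Corollary 3. Its second column is $(1+\varepsilon)e$, which gives $\tau=\rho=\|M\|_{\max}=1+\varepsilon$.

**Remark 1** The spectral and Euclidean norms dominate the largest-entry norm. Hence every positive number below either lower bound of Theorem 2 is an admissible $\varepsilon$ in the stability condition (xv) of [17, Theorem 2].

**Remark 2** In [17, Example 4] a perturbation of size $\varepsilon$ of a skew-symmetric problem creates a new solution of size about $1/\varepsilon$. Inequality (7) shows that solutions cannot escape to infinity more slowly than this.

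Let $M$ be positive semidefinite, let $\delta>0$ and $\hat x\in\bar S(M,q-\delta e)$, and put $s=1+e^T\hat x$ and $\alpha=\delta/s$. Let $x$ solve a problem within distance $\varepsilon$ of $(M,q)$, where $0<\varepsilon<(3-2\sqrt2)\alpha$. Put $t=\varepsilon(1+e^Tx)/s$. Then $t(\alpha-t)\le\varepsilon(\alpha+t)$, by (7) if $t<\alpha$ and trivially otherwise. So $1+e^Tx$ does not lie strictly between the two numbers

$$r_\pm=\frac{s}{2\varepsilon}\Big(\alpha-\varepsilon\pm\sqrt{(\alpha-\varepsilon)^2-4\alpha\varepsilon}\Big).$$

As $\varepsilon\to0$, we have $r_-\to s$ and $\varepsilon r_+\to\delta$.

**Remark 3** We have no exact formula for $\sigma(M,q)$ when $q\ne0$. The matrices constructed in Theorem 4(ii) are neither symmetric nor skew-symmetric, and we have not determined the threshold of approximability within these two subclasses for general $q$.
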